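\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Pr}{\operatorname{\mathbf{Pr}}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\OptRev}{\mathsf{OptRev}}
\newcommand{\SRev}{\mathsf{SelRev}}

\title{Exact Revenue Guarantees for a Seller\\ Facing a Monopolist Intermediary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who can reach bidders only through a monopolist intermediary loses part of the optimal auction revenue. We determine the worst-case loss exactly in the seller-first model of Liu, Rubinstein, Tas, Weinberg, and Zhang, with one item and independent $\alpha$-strongly regular values, $0<\alpha\le 1$. Let $c(\alpha)=\alpha^{1/(1-\alpha)}$, with $c(1)=1/e$. For non-identical bidders, the best posted price earns at least a $1/(1+1/\alpha+2\ln(1/c(\alpha)))$ fraction of the no-intermediary optimum, and an explicit four-bidder instance attains this fraction. The previous guarantee was $c(\alpha)/2.62$. For monotone hazard rate distributions, the guarantee rises from about $0.140$ to exactly $1/4$. For identical bidders, we find the exact fraction for every number of bidders. Its minimum is $c(\alpha)$, compared with the previous guarantee of $(1-1/e)c(\alpha)$.
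\end{abstract}

\section{Introduction}

A platform that decides which bids a seller sees can charge bidders for access. The buyer then pays two monopolists, the item sells less often, and the seller receives only part of the payment. Liu, Rubinstein, Tas, Weinberg, and Zhang~\cite{LRT26} model this situation as a game between the seller of one item and a revenue-maximizing intermediary. In their \emph{seller-first model}, the seller commits to a mechanism and the intermediary best responds. The benchmark $\OptRev$ is the revenue of Myerson's auction~\cite{Mye81} without the intermediary.

Their main guarantee~\cite[Theorem~3.7]{LRT26} concerns independent $\alpha$-strongly regular values with $0<\alpha\le1$. The case $\alpha=1$ is that of a monotone hazard rate (MHR). Write $c(\alpha)=\alpha^{1/(1-\alpha)}$ and $c(1)=1/e$. They prove that a posted price earns the seller at least $(1-1/e)c(\alpha)\OptRev$ when the bidders are identically distributed, and at least $c(\alpha)\OptRev/2.62$ in general. Their upper bound in both cases is $c(\alpha)\OptRev$. This leaves a constant-factor gap in each case, and does not tell us whether differences between bidders hurt the seller at all. We close both gaps for every $\alpha\in(0,1]$.

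\subsection{Contributions}

All results concern the seller-first model with one item and independent $\alpha$-strongly regular values. Appendix~\ref{app:summary} compares the old and new constants.

\subsubsection{Non-Identical Distributions}

We show that the seller's worst-case share of $\OptRev$ is exactly $1/\Gamma(\alpha)$, where
\begin{equation}\label{eq:Gamma}
\Gamma(\alpha)=1+\frac1\alpha+2\ln\frac1{c(\alpha)}.
\end{equation}
A posted price always achieves this share (Theorem~\ref{thm:guarantee}), and there is a four-bidder instance on which the seller cannot do better (Theorem~\ref{thm:tight}). For MHR bidders the share is $1/4$. It exceeds $c(\alpha)/2.62$ for every $\alpha$, by a factor that tends to $2.62$ as $\alpha\to0$. It is also strictly smaller than $c(\alpha)$.

The proof compares the seller's revenue with $\OptRev$ directly, through the distribution of the highest virtual value. Its main step is a sharp bound on the tail of that distribution. In the tight instance, one bidder supplies the tail, and three others make the seller indifferent among all prices in an interval.

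\subsubsection{Identical Distributions}

For every number $n$ of identically distributed bidders, we show that a generalized Pareto distribution with support starting at zero is a worst case. For MHR bidders this is the exponential distribution. This gives an explicit formula for the worst-case share $\rho_n(\alpha)$, and we prove $\rho_n(\alpha)\ge\rho_1(\alpha)=c(\alpha)$ (Theorem~\ref{thm:iid}). The factor $1-1/e$ in the earlier guarantee can therefore be removed.

\subsection{Related Work}

The closest work is~\cite{LRT26}, from which we take the model and the description of the intermediary's best response. Their analysis loses a factor $c(\alpha)$ against anonymous pricing without an intermediary, and then applies bounds on the gap between anonymous pricing and the optimal auction~\cite{AHN19,JLQ19}. For identical bidders, the second step can be sharpened with the bounds of Giannakopoulos, Po\c{c}as, and Zhu~\cite{GPZ21}. Uniformly in $n$, their bound for continuous MHR distributions gives $1/(1.354e)\approx0.272$, whereas the exact value is $1/e$. Earlier, Aggarwal et al.~\cite{ABGP22} treated several items and a broad class of intermediaries. For identical bidders behind a monopolist, their guarantee is $(1-1/e)c(\alpha)^2$.

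Several of our tools have precedents. Strong regularity is due to Cole and Roughgarden~\cite{CR14}. Schweizer and Szech~\cite{SS19} derive performance bounds by comparing such value distributions with extremal ones; we use a comparison of this kind for virtual values. Bounding demand by an equal-revenue curve, and building an instance that meets the curve, follows the approach to anonymous pricing in~\cite{AHN19,JLQ19}. The integration step in Lemma~\ref{lem:realize} is the one-dimensional case of the preservation of generalized concavity under integration (see~\cite{CN91}). Finally, the virtual value of an MHR bidder has decreasing mean residual life. This property is preserved by maxima of i.i.d.\ variables~\cite{AE86}, which suggests another route to the special case $\rho_n(1)\ge1/e$.

\subsection{Discussion}

The two results separate the effect of the number of bidders from the effect of asymmetry. Many identical bidders are never worse for the seller's share than the worst single bidder, but four non-identical bidders can be. We do not determine the exact share for two or three non-identical bidders, and we do not address the other timing models of~\cite{LRT26}.

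\subsection{Outline}

Section~\ref{sec:model} gives the model and a comparison lemma used throughout. Sections~\ref{sec:nonid} and~\ref{sec:iid} treat non-identical and identical distributions. Deferred proofs are in Appendices~\ref{app:model}--\ref{app:iid}.

\section{Model}\label{sec:model}

A seller has one item, and $n$ bidders have independent values $v_i\sim F_i$. As in~\cite{LRT26}, each distribution $F$ is supported on an interval with endpoints $0\le a\le b\le\infty$. It has a positive density $f$ in the interior and no atom, except possibly at a finite $b$. Its virtual value is $\phi(v)=v-(1-F(v))/f(v)$, with $\phi(b)=b$ when $b$ is finite. It is \emph{$\alpha$-strongly regular} if $\phi(y)-\phi(x)\ge\alpha(y-x)$ for all $x\le y$ in the support.

We fix $\alpha\in(0,1]$ and write
\[
\gamma=1-\alpha,\qquad k=\gamma/\alpha,\qquad c=c(\alpha).
\]
At $\alpha=1$, a power with $\gamma$ or $k$ in the denominator of its exponent is read as its limit. For example, $(1+kx)^{1/\gamma}$ and $(1+kx)^{1/k}$ both mean $e^x$.

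\subsection{The Seller-First Game}

The seller commits to a mechanism. The intermediary then chooses a revenue-maximizing auction among the bidders, whose winner alone decides which bids the seller receives. Let
\[
Z=\max_{i\in[n]}\phi_i(v_i).
\]
By Myerson's theorem~\cite{Mye81}, $\OptRev=\E[Z^+]$, where $x^+=\max\{x,0\}$. We need only the following facts about the game.

\begin{theorem}[{\cite[Theorems~2.3, 3.1 and~3.9]{LRT26}}]\label{thm:game}
Let the $F_i$ be regular. Every deterministic seller mechanism is equivalent to a posted price. Against the price $p$, the intermediary's best response leads to a sale exactly when $Z\ge p$, so the seller earns $p\Pr[Z\ge p]$. A randomized mechanism, given by a finite menu of lotteries, earns no more than the best posted price.
\end{theorem}

The seller's optimal revenue is therefore
\[
\SRev=\max_{p\ge0}\ p\Pr[Z\ge p].
\]
For strongly regular bidders $\E[Z^+]$ is finite, so this objective tends to zero as $p\to\infty$. It is upper semicontinuous, so the maximum is attained.

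\subsection{Comparison with a Generalized Pareto Bidder}

Let $L_\alpha$ be the distribution with $\Pr[v\ge x]=(1+kx)^{-1/\gamma}$ for $x\ge0$. Its virtual value function is $\alpha(v-1)$, so it is $\alpha$-strongly regular. Let $W=\alpha(v-1)$ with $v\sim L_\alpha$. Then $\E[W]=0$, and direct calculation gives, for $x\ge-\alpha$,
\begin{equation}\label{eq:W}
Q(x):=\Pr[W\ge x]=c(1+kx)^{-1/\gamma},\quad
-\frac{Q'(x)}{Q(x)}=\frac1{\alpha+\gamma x},\quad
\E[(W-x)^+]=(1+kx)Q(x).
\end{equation}
In particular, $xQ(x)$ has its unique maximum at $x=1$, where it equals $c^2$. Define
\[
\ell(u)=\int_u^c y^{-\alpha}\,dy\qquad(0<u\le1).
\]
Substitution gives $\ell(Q(x))=x/(1+kx)$. Hence $\ell(c^2)=\alpha$ and $\ell(1)=-1$.

The next lemma bounds the virtual value of any strongly regular bidder by a shifted and scaled copy of $W$ that agrees with it at a chosen price.

\begin{lemma}\label{lem:tangent}
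Let $X=\phi(v)$ for an $\alpha$-strongly regular bidder. Put $q(t)=\Pr[X\ge t]$ and $G(t)=\E[(X-t)^+]$, and put $m(t)=G(t)/q(t)$ when $G(t)>0$. For every $p$ with $G(p)>0$, there is a variable $Y=s+\lambda W$ with $\lambda>0$ such that
\begin{enumerate}
\item[(a)] $\Pr[Y\ge p]=q(p)$, and $x=(p-s)/\lambda$ satisfies $x\ge-\alpha$ and $\lambda(1+kx)=m(p)$;
\item[(b)] $G(t)\le\E[(Y-t)^+]$ for every real $t$;
\item[(c)] $s=p-m(p)\ell(q(p))\ge0$.
\end{enumerate}
\end{lemma}

\section{Non-Identical Distributions}\label{sec:nonid}

We prove the guarantee in Section~\ref{sec:guarantee} and construct a matching instance in Section~\ref{sec:tight}. The lemmas of this section are proved in Appendix~\ref{app:nonid}.

\subsection{Revenue Guarantee}\label{sec:guarantee}

\begin{theorem}\label{thm:guarantee}
Let $0<\alpha\le1$. For any number of independent $\alpha$-strongly regular bidders, the best posted price in the seller-first model earns
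\[
\SRev\ge\frac{\OptRev}{\Gamma(\alpha)},
\]
where $\Gamma$ is given by~\eqref{eq:Gamma}. In particular, $\SRev\ge\OptRev/4$ for MHR bidders.
\end{theorem}

The proof rests on a tail bound that does not depend on the number of bidders.

\begin{lemma}\label{lem:tail}
For independent $\alpha$-strongly regular bidders, if $p>0$ and $\Pr[Z\ge p]\le c^2$, then $\E[(Z-p)^+]\le pc^2/\alpha$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:guarantee}]
We may assume $\OptRev>0$, so that $R=\SRev>0$. For every $p>0$ we have $\Pr[Z\ge p]\le R/p$. Lemma~\ref{lem:tail} therefore applies at $p=R/c^2$, and
\[
\OptRev=\int_0^\infty\Pr[Z\ge p]\,dp
\le R+\int_R^{R/c^2}\frac Rp\,dp+\frac R\alpha=\Gamma(\alpha)R.\qedhere
\]
\end{proof}

\subsection{A Tight Instance}\label{sec:tight}

\begin{theorem}\label{thm:tight}
For every $0<\alpha\le1$ and every $n\ge4$, there are $n$ independent $\alpha$-strongly regular bidders with atomless distributions for which $\SRev=1$ and $\OptRev=\Gamma(\alpha)$.
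\end{theorem}

We describe the bidders through the survival functions $q$ of their virtual values. The condition we need on such a function is
\begin{equation}\label{eq:C}
q'<0\qquad\text{and}\qquad qq''\le(2-\alpha)(q')^2. \tag{$\mathrm C_\alpha$}
\end{equation}
Note that $(\mathrm C_1)$ implies \eqref{eq:C} for all $\alpha\le1$.

\begin{lemma}\label{lem:realize}
Let $0\le p_0<b<\infty$. Let $q:[p_0,b]\to[0,1]$ be $C^1$ and piecewise $C^2$, with $q(p_0)\ge c$ and $q(b)=0$. Suppose \eqref{eq:C} holds on $[p_0,b)$, with one-sided derivatives at break points. Then there is an atomless $\alpha$-strongly regular distribution of nonnegative values with $\Pr[\phi(v)\ge p]=q(p)$ for all $p\in[p_0,b]$.
\end{lemma}

Let $T=1/c^2$, so that $T\ge e^2>4$ (see Lemma~\ref{lem:constants}). Bidder~1 has value $Tv$ with $v\sim L_\alpha$. The survival function of her virtual value is
\[
B_1(p)=Q(p/T)=\frac1T\Bigl(\alpha+\frac{\gamma p}T\Bigr)^{-1/\gamma}\qquad(p\ge0).
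\]
It satisfies $pB_1(p)\le1$, with equality only at $p=T$. The other bidders fill the gap between $B_1(p)$ and $1/p$ on $[1,T]$. Define
\[
B_2(p)=\begin{cases}\frac14e^{1-p/4}&0\le p\le4,\\ 1/p&4\le p\le T,\end{cases}
\qquad
B_3(p)=\begin{cases}1-p/4&1\le p\le2,\\ 1/p&2\le p\le4,\end{cases}
\qquad
B_4(p)=\frac1p\quad(1\le p\le2).
\]
For $j=2,3,4$, define on the domain of $B_j$
\begin{equation}\label{eq:qj}
q_j=\frac{B_j-B_{j-1}}{1-B_{j-1}},\qquad\text{so that}\qquad(1-B_{j-1})(1-q_j)=1-B_j.
\end{equation}

\begin{lemma}\label{lem:valid}
For every $0<\alpha\le1$, each of $q_2,q_3,q_4$ satisfies the hypotheses of Lemma~\ref{lem:realize} on its domain.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let bidders $2,3,4$ be given by Lemmas~\ref{lem:realize} and~\ref{lem:valid}. Their virtual values are at most $T$, $4$ and $2$, respectively, and that of bidder~4 is at least $1$ because $q_4(1)=1$. Give any further bidders values uniform on $[0,1]$; they do not affect $Z$. The products in~\eqref{eq:qj} telescope on each of $[1,2]$, $[2,4]$ and $[4,T]$, so
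\[
\Pr[Z\ge p]=\begin{cases}1&0\le p\le1,\\ 1/p&1\le p\le T,\\ B_1(p)&p\ge T.\end{cases}
\]
Thus $\SRev=1$. By~\eqref{eq:W}, $\int_T^\infty B_1=T(1+k)Q(1)=1/\alpha$. Hence $\OptRev=1+\ln T+1/\alpha=\Gamma(\alpha)$.
\end{proof}

\begin{remark}[Comparison with $c(\alpha)$]
Since $c\le1/e$, $c\le\alpha$ and $c\ln(1/c)\le1/e$, we have $c\,\Gamma(\alpha)\le1+3/e<2.62$. The improvement over~\cite{LRT26} is therefore strict for every $\alpha$. Also $\Gamma(\alpha)>\int_0^\infty B_1=1/c$ by the proof above. Finally, $c\,\Gamma(\alpha)\to1$ as $\alpha\to0$, because $c/\alpha\to1$.
\end{remark}

\section{Identical Distributions}\label{sec:iid}

We now fix the number of bidders and assume that they share one distribution. Let $M$ be the maximum of $n$ independent copies of $W$, and let $S_n(x)=\Pr[M\ge x]$. Thus $S_n(x)=1-(1-Q(x))^n$ for $x\ge-\alpha$. Define
\[
\rho_n(\alpha)=\frac{\max_{x\ge0}xS_n(x)}{\int_0^\infty S_n(x)\,dx}.
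\]

\begin{theorem}\label{thm:iid}
Let $0<\alpha\le1$ and $n\ge1$. For $n$ i.i.d.\ $\alpha$-strongly regular bidders, the best posted price in the seller-first model earns
\[
\SRev\ge\rho_n(\alpha)\cdot\OptRev,
\]
with equality when the common distribution is $L_\alpha$. Moreover, $\rho_n(\alpha)\ge\rho_1(\alpha)=c(\alpha)$.\footnote{The single-bidder upper bound $c(\alpha)$ is stated for $\alpha<1$ in~\cite[Corollary~3.6]{LRT26}, using a truncated Pareto distribution on $[1,H]$. In that example $\OptRev=1$ and every virtual value is at least $\alpha$, so the price $\alpha$ earns $\alpha>c(\alpha)$. The corollary is nevertheless true, with $L_\alpha$ as the example. We do not rely on it.}
\end{theorem}

The proof has two steps. We show that shifting $L_\alpha$ upward cannot lower the seller's share, and that every distribution is at least as good for the seller as one of these shifts. For real $t$, let
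\[
A(t)=\max_{x\in\mathbb R}\,(x-t)S_n(x),\qquad H(t)=\E[(M-t)^+].
\]
For $t\le0$, these are $\SRev$ and $\OptRev$ when all values are drawn from $L_\alpha$ and then increased by $-t$. The next two lemmas are proved in Appendix~\ref{app:iid}.

\begin{lemma}\label{lem:shift}
The ratio $A(t)/H(t)$ is non-increasing on $\mathbb R$ and tends to $c$ as $t\to\infty$. For $n=1$, it equals $c$ for all $t\ge0$.
\end{lemma}

\begin{lemma}\label{lem:reduce}
For $n$ i.i.d.\ $\alpha$-strongly regular bidders whose distribution is not a point mass, there are $\lambda>0$ and $t\le0$ with $\SRev\ge\lambda A(t)$ and $\OptRev\le\lambda H(t)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
By definition, $\rho_n(\alpha)=A(0)/H(0)\le1$ is the seller's share under $L_\alpha$. For a point mass, $\SRev=\OptRev$. For any other distribution, the two lemmas give
\[
\frac{\SRev}{\OptRev}\ge\frac{A(t)}{H(t)}\ge\frac{A(0)}{H(0)}\ge c,
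\]
and the last inequality is an equality for $n=1$.
\end{proof}

\appendix

\section{Summary of Results}\label{app:summary}

Table~\ref{tab:summary} lists the guarantees on $\SRev/\OptRev$ that hold for all numbers of bidders.

\begin{table}[h]
\centering
\caption{Seller-first guarantees for independent $\alpha$-strongly regular bidders (decimals rounded)}
\label{tab:summary}
\begin{tabular}{@{}lllccc@{}}
\toprule
Bidders & Source & Guarantee & $\alpha=1$ & $\alpha=1/2$ & $\alpha=1/10$\\
\midrule
Non-identical & \cite{LRT26} & $c(\alpha)/2.62$ & 0.140 & 0.095 & 0.030\\
 & Theorems~\ref{thm:guarantee}, \ref{thm:tight} & $1/\Gamma(\alpha)$, exact & 0.250 & 0.173 & 0.062\\
\midrule
Identical & \cite{LRT26} & $(1-1/e)c(\alpha)$ & 0.233 & 0.158 & 0.049\\
 & Theorem~\ref{thm:iid} & $c(\alpha)$, exact & 0.368 & 0.250 & 0.077\\
\bottomrule
\end{tabular}
\end{table}

\section{Missing Proofs in Section~\ref{sec:model}}\label{app:model}

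We use the standard identity
\begin{equation}\label{eq:myerson}
\E[\phi(v)\mathbf 1\{v\ge r\}]=r\Pr[v\ge r]\qquad\text{for $r$ in the support.}
\end{equation}
It follows by integrating $\phi f=-(v(1-F))'$ and including the atom at $b$, if there is one. When $b=\infty$, strong regularity gives $(1-F(v))/f(v)\le\gamma v+O(1)$ with $\gamma<1$. Hence $v(1-F(v))\to0$, and there is no boundary term.

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
For $t$ with $G(t)>0$, let $r(t)$ be the infimum of the values $v$ in the support with $\phi(v)\ge t$. The events $\{X\ge t\}$ and $\{v\ge r(t)\}$ agree up to a null set, so~\eqref{eq:myerson} gives $m(t)=r(t)-t$. If $t<t'$ and $r(t)<y<y'<r(t')$, then $\alpha(y'-y)\le\phi(y')-\phi(y)\le t'-t$. Thus $r(t')-r(t)\le(t'-t)/\alpha$, which means that
\begin{equation}\label{eq:mrl}
m(t)-kt\ \text{ is non-increasing on }\{t:G(t)>0\}.
\end{equation}

Choose $x\ge-\alpha$ with $Q(x)=q(p)$, and set $\lambda=m(p)/(1+kx)$ and $s=p-\lambda x$. This gives~(a). It also gives the formula for $s$ in~(c), since $\ell(Q(x))=x/(1+kx)$.

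Let $G_Y(t)=\E[(Y-t)^+]$, and let $t_0=s-\lambda\alpha\le p$ be the lower end of the support of $Y$. By~\eqref{eq:W}, for $t\ge t_0$,
\[
m_Y(t):=\frac{G_Y(t)}{\Pr[Y\ge t]}=\lambda+k(t-s)=m(p)+k(t-p)>0.
\]
In particular $G_Y(p)=G(p)$. On the interval $\{t\ge t_0:G(t)>0\}$, the function $\ln(G_Y/G)$ is locally Lipschitz, with derivative $1/m-1/m_Y$ almost everywhere. By~\eqref{eq:mrl}, this derivative is nonpositive to the left of $p$ and nonnegative to the right. Hence $G\le G_Y$ on $[t_0,\infty)$. For $t\le t_0$, since $G$ is $1$-Lipschitz and $\E[Y]=s$,
\[
G(t)\le G(t_0)+t_0-t\le G_Y(t_0)+t_0-t=G_Y(t)=s-t.
\]
This proves~(b). Finally, $G(t)\ge\E[X]-t$, so $s\ge\E[X]$. Taking $r=a$ in~\eqref{eq:myerson} gives $\E[X]=a\ge0$, which completes~(c).
\end{proof}

\section{Missing Proofs in Section~\ref{sec:nonid}}\label{app:nonid}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
We first show that
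\[
g(u)=\frac{u}{\ell(u)\ln\frac1{1-u}}
\]
is non-decreasing on $(0,c)$. There we have $0<\ell(u)\le(1-u)u^{-\alpha}$ and $\ln\frac1{1-u}\ge u$, so
\[
\frac{ug'(u)}{g(u)}=1+\frac{u^{1-\alpha}}{\ell(u)}-\frac{u}{(1-u)\ln\frac1{1-u}}
\ge1+\frac u{1-u}-\frac1{1-u}=0.
\]

Let $u_i=\Pr[\phi_i(v_i)\ge p]$ and $G_i=\E[(\phi_i(v_i)-p)^+]$. By independence, $\prod_i(1-u_i)\ge1-c^2$. In particular $u_i\le c^2<c$. Let $I=\{i:G_i>0\}$. For $i\in I$, Lemma~\ref{lem:tangent}(c) gives $G_i\le pu_i/\ell(u_i)$. Therefore
\[
\E[(Z-p)^+]\le\sum_{i\in I}G_i
\le p\sum_{i\in I}g(u_i)\ln\frac1{1-u_i}
\le p\,g(c^2)\ln\frac1{1-c^2}
=\frac{pc^2}{\ell(c^2)}=\frac{pc^2}\alpha.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Let $G(p)=\int_p^bq$. The function $q^2/|q'|$ is continuous and positive on $[p_0,b)$. Away from break points, its derivative is $-2q+q^2q''/(q')^2\le-\alpha q$. Integrating from $p$ to $b'$ and letting $b'\uparrow b$ gives $\alpha G\le q^2/|q'|$. Hence $r(p)=p+G(p)/q(p)$ satisfies
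\[
0<r'=G|q'|/q^2\le1/\alpha.
\]
Also $p\le r(p)\le b$, so $r(p)\to b$ as $p\to b$.

Write $q_0=q(p_0)$, $m_0=G(p_0)/q_0$ and $r_0=p_0+m_0$. Define $F$ on $[r_0,b)$ by $1-F(r(p))=q(p)$, and put $F(b)=1$. The density at $r(p)$ is $|q'|/r'=q^2/G$. Thus $\phi(r(p))=r(p)-G/q=p$, and $\phi$ has slope at least $\alpha$ on this interval. Below $r_0$, put
\[
1-F(v)=q_0\Bigl(1+\frac{\gamma(v-r_0)}{m_0}\Bigr)^{-1/\gamma}\quad(a\le v\le r_0),
\qquad a=r_0-m_0\int_{q_0}^1y^{-\alpha}\,dy.
\]
Then $F(a)=0$. Since $q_0\ge c$ and $\int_c^1y^{-\alpha}dy=1$, we have $a\ge p_0\ge0$. On $[a,r_0]$ the virtual value is $p_0+\alpha(v-r_0)$. So $\phi$ is continuous on $[a,b]$, with slope at least $\alpha$ on both pieces, and $F$ has the required properties.
\end{proof}

The proof of Lemma~\ref{lem:valid} uses three auxiliary lemmas.

\begin{lemma}\label{lem:constants}
We have $c\le1/e$ and $e^2\le\alpha T\le8+2k$.
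\end{lemma}

\begin{proof}
This is immediate for $\alpha=1$, so let $k>0$. Since $\alpha=1/(1+k)$,
\[
\ln\frac1c=\frac{1+k}k\ln(1+k)=1+\frac1k\int_1^{1+k}\ln y\,dy.
\]
This is at least $1$, and by Jensen's inequality it is at most $1+\ln(1+k/2)$. Hence $c\le1/e$ and
\[
\alpha T\le e^2\,\frac{(1+k/2)^2}{1+k}\le e^2(1+k/4)\le8+2k.
\]
Jensen's inequality also gives $\ln(1+k)=\int_1^{1+k}dy/y\ge2k/(2+k)$. So $\ln(\alpha T)=\frac{2+k}k\ln(1+k)\ge2$.
\end{proof}

In the next two lemmas, $t>0$ is fixed and
\begin{equation}\label{eq:P}
P(p)=\frac1t\Bigl(\alpha+\frac{\gamma p}t\Bigr)^{-1/\gamma},\qquad \eta(p)=\frac1{\alpha t+\gamma p}.
\end{equation}
Thus $P'=-\eta P$, $\eta'=-\gamma\eta^2$ and $P''=(1+\gamma)\eta^2P$. Also $pP(p)<1$ for $0\le p<t$. The function $B_1$ is the case $t=T$. On $[0,4]$, the function $B_2$ is the case $t=4$ with $\alpha$ replaced by $1$.

\begin{lemma}\label{lem:quotient}
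Let $B$ be $C^2$, and put $d=B-P$ and $q=d/(1-P)$. Consider a point at which $P<B\le1$ and $-B'\ge\eta B$. Then $q'<0$ at this point, and \eqref{eq:C} holds there if
\begin{equation}\label{eq:suff}
(1+\gamma)(d')^2-dd''\ge\alpha\eta^2Pq^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta=-d'/d\ge\eta$ and $\omega=P/(1-P)$, so that $\omega'=-\eta\omega(1+\omega)$. Then $h:=-q'/q=\delta+\eta\omega>0$. The second part of \eqref{eq:C} is equivalent to $h'+\gamma h^2\ge0$. Using $\delta\ge\eta$,
\begin{align*}
h'+\gamma h^2
&=\delta'+\gamma\delta^2+2\gamma\delta\eta\omega+\gamma\eta^2\omega^2-\gamma\eta^2\omega-\eta^2\omega(1+\omega)\\
&\ge\delta'+\gamma\delta^2-\alpha\eta^2\omega(1+\omega)
=\frac{(1+\gamma)(d')^2-dd''-\alpha\eta^2Pq^2}{d^2}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:hyperbola}
Let $1\le p<t$, and put $\theta=p\eta\in(0,1)$, $\sigma=1-\theta$ and $z=pP$. Then $z=\theta(1+k\sigma)^{1/k}$. The function $q=(1/p-P)/(1-P)$ satisfies \eqref{eq:C} at $p$ if
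\begin{equation}\label{eq:two}
\frac1\theta\le2+2\gamma+\frac43k\sigma
\qquad\text{and}\qquad
\varepsilon:=\frac{\theta(1-z)P}{(1-P)^2}\le\frac23\sigma.
\end{equation}
\end{lemma}

\begin{proof}
The formula for $z$ follows from $1+k\sigma=(\alpha+\gamma p/t)^{-1}$. Since $z<1$ and $\theta<1$, Lemma~\ref{lem:quotient} applies with $B=1/p$. We have
\[
pd=1-z,\qquad -p^2d'=1-z\theta,\qquad p^3d''=2-(1+\gamma)z\theta^2.
\]
After multiplication by $p^4$, condition~\eqref{eq:suff} becomes
$(1+\gamma)z\sigma^2-\alpha(1-z)\ge\alpha\theta(1-z)\varepsilon$.
Dividing by $\alpha\theta(1-z)$ and using $(1+\gamma)/\alpha=1+2k$, we can write this as
\begin{equation}\label{eq:N}
(1+2k)\frac{\sigma^2}N\ge\frac1\theta+\varepsilon,
\qquad\text{where } N=\frac{\theta(1-z)}z=(1+k\sigma)^{-1/k}-1+\sigma>0.
\end{equation}
With $\xi=\sigma/\alpha$,
\[
N=\int_0^\sigma\bigl(1-(1+ky)^{-1/\gamma}\bigr)dy
\le\int_0^\sigma\bigl(1-e^{-y/\alpha}\bigr)dy
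=\alpha(\xi-1+e^{-\xi})
\le\frac{3\alpha\xi^2}{6+2\xi}
=\frac{\sigma^2}{2\alpha+\frac23\sigma}.
\]
The last inequality says that $\xi^2-4\xi+6-(6+2\xi)e^{-\xi}\ge0$. This holds because the function and its derivative vanish at $0$, and its second derivative is $2-2(1+\xi)e^{-\xi}\ge0$. The left side of~\eqref{eq:N} is therefore at least
\[
(1+2k)\Bigl(2\alpha+\frac23\sigma\Bigr)=2+2\gamma+\frac43k\sigma+\frac23\sigma,
\]
and~\eqref{eq:N} follows by adding the two inequalities in~\eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
The two pieces of $B_2$ have the same value and slope at $4$, and those of $B_3$ have the same value and slope at $2$. So each $q_j$ is $C^1$ and piecewise $C^2$. Also $q_j\le1$ and $q_2(T)=q_3(4)=q_4(2)=0$. It remains to check \eqref{eq:C} on each piece, and that each $q_j$ is at least $c$ at its left endpoint.

\medskip\noindent\emph{Bidder 2 on $[4,T)$.}
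Apply Lemma~\ref{lem:hyperbola} with $t=T$. Here $P\le1/4$ and $z\ge\theta$, so $\varepsilon\le\frac49\sigma$. The first inequality in~\eqref{eq:two} is immediate if $\theta\ge1/2$. Otherwise $\sigma>1/2$, and Lemma~\ref{lem:constants} gives
\[
\frac1\theta=\gamma+\frac{\alpha T}p\le\gamma+2+\frac k2\le2+2\gamma+\frac43k\sigma.
\]

\medskip\noindent\emph{Bidder 2 on $[0,4]$.}
Let $P=B_1$ and $B=\frac14e^{1-p/4}$. By Lemma~\ref{lem:constants}, $\eta\le e^{-2}<1/4$. So $-B'\ge\eta B$, and $B/P$ is decreasing. Since $B(4)=1/4>P(4)$, we have $B>P$ throughout, and Lemma~\ref{lem:quotient} applies. Using $P''\ge\eta^2P$,
\[
(1+\gamma)(d')^2-dd''
\ge\Bigl(\frac B4-\eta P\Bigr)^2-(B-P)\Bigl(\frac B{16}-\eta^2P\Bigr)
=\eta^2PB\Bigl(\frac1{4\eta}-1\Bigr)^2.
\]
Now $(\frac1{4\eta}-1)^2\ge(e^2/4-1)^2>0.71>e/4\ge B$, and $0<q_2\le B$. This proves~\eqref{eq:suff}. At the left endpoint,
\[
q_2(0)=1-\frac{1-e/4}{1-c}\ge1-\frac{1/3}{3/5}=\frac49>\frac1e\ge c.
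\]

\medskip\noindent\emph{Bidder 3 on $[2,4)$.}
We prove the stronger condition $(\mathrm C_1)$, using Lemma~\ref{lem:hyperbola} with $\alpha$ replaced by $1$ and $t=4$. Here $\theta=p/4\ge1/2$, which gives the first inequality in~\eqref{eq:two}. Also $z=(1-\sigma)e^\sigma\ge1-\sigma^2$ and $P\le1/2$. Hence $\varepsilon\le2\theta\sigma^2\le\sigma/2$.

\medskip\noindent\emph{Bidder 3 on $[1,2]$.}
Again replace $\alpha$ by $1$ and take $t=4$, so that $P=\frac14e^{1-p/4}$ and $\eta=1/4$. Let $B=1-p/4$. Then $-B'\ge\eta B$ and $B(2)=1/2>P(2)$, so $B>P$ throughout. By Lemma~\ref{lem:quotient}, $q_3$ is decreasing. Since $1/2<P(1)=e^{3/4}/4<0.53$,
\[
c<0.46<q_3(1)=1-\frac{1/4}{1-P(1)}<\frac12.
\]
We have $d'=-(1-P)/4$ and $d''=-P/16<0$. So~\eqref{eq:suff} follows from $(1-P)^2>0.22>0.53/4>Pq_3^2$, and $(\mathrm C_1)$ holds.

\medskip\noindent\emph{Bidder 4 on $[1,2)$.}
Here $q_4=(2-p)^2/p^2$, so $q_4(1)=1$ and $q_4'<0$. Also $(\ln q_4)''=2/p^2-2/(2-p)^2\le0$, which gives $(\mathrm C_1)$.
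\end{proof}

\section{Missing Proofs in Section~\ref{sec:iid}}\label{app:iid}

Both proofs use the virtual value function $\Phi$ of $M$. Define
\[
\kappa(u)=\frac{n(1-u)^{n-1}}{\sum_{j=0}^{n-1}(1-u)^j}\qquad(0\le u\le1).
\]
This function is continuous on $[0,1]$ and positive on $[0,1)$, with $\kappa(0)=1$. For $n=1$ it is identically $1$, and for $n\ge2$ we have $\kappa(1)=0$. By~\eqref{eq:W}, for $x>-\alpha$,
\begin{equation}\label{eq:Phi}
\Phi(x):=x-\frac{S_n(x)}{|S_n'(x)|}=x-\frac{\alpha(1+kx)}{\kappa(Q(x))}.
\end{equation}

\begin{lemma}\label{lem:Phi}
The function $\Phi$ is strictly increasing and concave on $(-\alpha,\infty)$. For every real $t$, the maximum defining $A(t)$ is attained at $x(t)=\inf\{x>-\alpha:\Phi(x)\ge t\}$.
\end{lemma}

\begin{proof}
For $0\le u<1$ we can expand
\[
\frac1{\kappa(u)}=\frac1n\sum_{j=0}^{n-1}(1-u)^{-j}=1+\sum_{l\ge1}a_lu^l,\qquad a_l\ge0.
\]
Hence
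\[
\Phi(x)=\alpha(x-1)-\alpha\sum_{l\ge1}a_l(1+kx)Q(x)^l.
\]
For $\alpha<1$, the function $(1+kx)Q(x)^l=c^l(1+kx)^{1-l/\gamma}$ has a negative exponent. For $\alpha=1$ it equals $e^{-l(1+x)}$. In both cases it is decreasing and convex. So $\Phi$ is concave and strictly increasing, and it tends to infinity.

The function $(x-t)S_n(x)$ is continuous and increases for $x\le-\alpha$. For $x>-\alpha$ its derivative is $|S_n'(x)|(t-\Phi(x))$. It is therefore maximized at $x(t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Integrating $\Phi|S_n'|=-(xS_n)'$ gives $\E[\Phi(M)\mid M\ge t]=\max\{t,-\alpha\}\ge t$. Let
\[
\mu(t)=\E[M\mid M\ge t]=t+H(t)/S_n(t).
\]
By concavity and Jensen's inequality, $\Phi(\mu(t))\ge t$, so $x(t)\le\mu(t)$. Also $x(t)>t$, since $A(t)>0$.

The function $A$ is a maximum of affine functions of $t$. It is therefore convex, and $-S_n(x(t))$ is a subgradient at $t$. Both $\ln A$ and $\ln H$ are locally Lipschitz, and almost everywhere
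\[
(\ln A)'(t)=-\frac1{x(t)-t}\le-\frac1{\mu(t)-t}=(\ln H)'(t).
\]
So $A/H$ is non-increasing.

For $n=1$ and $t\ge0$, we have $x(t)=1+t/\alpha$ and $Q(1+t/\alpha)=cQ(t)$. Thus $A(t)=c(1+kt)Q(t)=cH(t)$. For general $n$, both $A(t)$ and $H(t)$ depend only on the values of $S_n$ on $[t,\infty)$, and $S_n(x)/(nQ(x))\to1$ as $x\to\infty$. Hence $A(t)/H(t)\to c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Use the notation $X,q,G,m$ of Lemma~\ref{lem:tangent} for the common distribution. We first find a price $p>0$ with $G(p)>0$ and
\begin{equation}\label{eq:price}
p\,\kappa(q(p))=\alpha m(p).
\end{equation}
Let $\bar p$ be the essential supremum of $X$. Since $X$ is not constant and $\E[X]\ge0$, we have $\bar p>0$. As $\phi$ is strictly increasing, $X$ has no atom below $\bar p$. So $q$ and $m$ are continuous and positive on $[0,\bar p)$.

At $p=0$, the left side of~\eqref{eq:price} is smaller than the right side. Near $\bar p$ it is larger. Indeed, if $\bar p<\infty$, then $m(p)\le\bar p-p\to0$, while $q(p)\to\Pr[X=\bar p]<1$, so the left side has a positive limit. If $\bar p=\infty$, then $\kappa(q(p))\to1$, while~\eqref{eq:mrl} gives $\alpha m(p)\le\alpha m(0)+\gamma p$ with $\gamma<1$. The intermediate value theorem gives a solution $p\in(0,\bar p)$.

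Apply Lemma~\ref{lem:tangent} at this $p$ to obtain $Y=s+\lambda W$ and $x=(p-s)/\lambda$. Put $t=-s/\lambda\le0$. By part~(a) of that lemma, \eqref{eq:Phi} and~\eqref{eq:price},
\[
\Phi(x)=x-\frac{\alpha m(p)}{\lambda\kappa(q(p))}=x-\frac p\lambda=t.
\]
(If $x=-\alpha$, then $q(p)=1$, and~\eqref{eq:price} forces $n=1$. In that case $\Phi$ is affine and the identity holds at the endpoint.) By Lemma~\ref{lem:Phi}, $x=x(t)$. Therefore
\[
\SRev\ge p\bigl(1-(1-q(p))^n\bigr)=\lambda(x-t)S_n(x)=\lambda A(t).
\]

It remains to bound $\OptRev$. For every constant $y$, Lemma~\ref{lem:tangent}(b) gives
\[
\E[\max\{y,X\}]=y+G(y)\le\E[\max\{y,Y\}].
\]
Replace the bidders' virtual values by independent copies $Y_1,\dots,Y_n$ of $Y$, one at a time, conditioning on the other $n-1$ variables at each step. This yields
\[
\OptRev\le\E[\max\{0,Y_1,\dots,Y_n\}]=\E[(s+\lambda M)^+]=\lambda H(t).\qedhere
\]
\end{proof}

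\end{document}
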